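# Sharp Limits of State Clustering Via Kernel-ARMA Features: The Latent-Community Case

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much can be gained by optimizing the kernel in the kernel autoregressive-moving-average (K-ARMA) state-clustering framework of Ye et al. The states considered are balanced partitions of $n$ nodes into $k$ communities, each driven by a latent Gaussian AR(1) process and observed in white noise. A clustering rule is called faithful if it rarely splits two geometrically mixing processes whose population K-ARMA matrices coincide. For fixed $k$ and fixed rational poles, the shortest record with which some kernel of single snapshots and some faithful rule separate every pair of states has length
$$\exp\big[(C+o(1))\,n^{(d+1)/(2d+1)}\big].$$
Here $d$ is the number of multiplicatively independent poles and $C$ is explicit. For two communities with pole $1/2$, the length is $2^{(1+o(1))(3n)^{2/3}}$, although ordinary cross-covariances identify the state from $O(\log n)$ samples. The lower bound covers all window sizes and ranks, and faithful rules with full access to the raw data. An explicit kernel with rank-one Grassmannian features attains it.

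## 1. Introduction

### 1.1. Background

State clustering groups the segments of a network recording according to their connectivity patterns. In the framework of [1], every snapshot of the network is mapped into a reproducing kernel Hilbert space (RKHS). Lagged inner products are averaged into a matrix, whose principal column space is a point of the Grassmannian. These points are then clustered.

In the tests of [1], a Gaussian kernel improves on the linear one, and a mixture of kernels improves further. This raises the question of what the best possible kernel achieves.

The question arises from a particular design choice. The matrix of [1] is formed by inner products of snapshots, so its mean is determined by one scalar sequence, however large the network or the RKHS. That sequence must distinguish exponentially many possible community structures.

### 1.2. Prior Art

The framework of [1] builds on the linear ARMA features of [2]. Its Proposition 1 states that an error term vanishes as the averaging window grows, but does not address the separation of distinct states. The scalar sequence behind the features is the correntropy function of [3]. Convergence rates for clustering linear systems by their poles appear in [4], and minimax lower bounds for estimating kernel discrepancies from independent samples appear in [5].

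The closest quantitative tool is metric entropy. Sequences bounded by $e^{-\beta h}$ have entropy asymptotic to $L^2/(2\beta)$ nats at accuracy $e^{-L}$ [6, 7]; see [8] for the related class of Laplace transforms. Together with the pigeonhole principle, this would show that a kernel bounded by one leaves two of the states considered here within $e^{-\Omega(\sqrt n)}$ of each other. The exponent $1/2$ is not the correct one. Moreover, closeness of means alone gives no statistical lower bound, because the fluctuations may be small as well.

The question is modeled on the sharp analysis of mean-based trace reconstruction [9, 10], whose lower bound is connected with the extremal polynomial problems of [11]. There the statistics are fixed, and the model of [9] supplies their means up to an adversarial error. Here the statistic is optimized and the rule sees the actual data. To the best of the author's knowledge, no earlier lower bound on the record length holds over all K-ARMA kernels.

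### 1.3. Contributions

The following results are established.

**(i)** For every kernel, any sufficiently large family of states driven by the same latent Gaussian AR(1) processes contains a confusable pair. Perturbations that are invisible in short records give the two states *exactly* the same population matrices, for all window sizes (Proposition 1).

**(ii)** For the community model with rational or equal poles, an explicit kernel matches this bound (Proposition 2).

**(iii)** In that model, the logarithm of the optimal record length of faithful rules is determined, including its leading constant (Proposition 3). Its growth exponent depends on the arithmetic of the poles.

**(iv)** In the same model, inverse-polynomial separation by a bank of separately processed kernels, each bounded by one, requires order $n/(\log n)^{(2d+1)/(d+1)}$ kernels, and this many suffice (Proposition 4).

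Section 2 sets up the model, Section 3 states the results, and Section 4 gives examples that show their scope. Proofs are in the appendices.

## 2. Network States and Their Kernel-ARMA Features

### 2.1. Latent-Driven States

Fix $k\ge2$ and poles $a_1,\dots,a_k\in(0,1)$, and let $a:=\max_c a_c$. The latent process $\mathbf z_t\in\mathbb R^k$ is centered, stationary and Gaussian, with independent coordinates and $\mathbb E\,z_t(c)z_{t+h}(c)=a_c^{|h|}$.

A *latent-driven state* $s$ is a process of snapshots
$$\mathbf y_t=f_s(\mathbf z_t,\mathbf u_t)\in\mathbb R^n,$$
where $f_s$ is measurable and $(\mathbf u_t)_t$ is i.i.d. noise, independent of $(\mathbf z_t)_t$. Its law is denoted by $P_s$, and the law of one snapshot by $\pi_s$.

The *community model* is the following special case. Fix $\lambda\in(0,1)$ and let $k$ divide $n$. Let $\mathcal S_n$ comprise the maps $s:\{1,\dots,n\}\to\{1,\dots,k\}$ that assign $n/k$ nodes to each community and satisfy $s(c)=c$ for $c\le k$. The last condition ensures that different maps describe different partitions. With $\mathbf u_t\sim\mathcal N(\mathbf 0,\mathbf I_n)$, set
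$$y_t(\nu)=\sqrt\lambda\,z_t(s(\nu))+\sqrt{1-\lambda}\,u_t(\nu).\tag{1}$$
By Stirling's formula, $\log|\mathcal S_n|=n\log k-O(\log n)$.

Logarithms are natural. Implicit constants depend only on $k$, the poles, $\lambda$, and a tolerance $\varepsilon$ where one appears.

### 2.2. Grassmannian Features

A *kernel* is a measurable reproducing kernel $\kappa$ on $\mathbb R^n$, with separable RKHS $\mathcal H$ and feature map $\varphi$, such that $\int\kappa(\mathbf y,\mathbf y)\,d\pi_s<\infty$ for the states under consideration. It may be unbounded and may be tailored to the whole family of states. A convex combination of kernels counts as one kernel.

For a stationary process with law $Q$, define
$$r_Q(h):=\mathbb E_Q\,\kappa(\mathbf y_0,\mathbf y_h),\qquad h\ge0,$$
and write $r_s:=r_{P_s}$.

Given window parameters $N,m,\tau_{\rm f},\tau_{\rm b}$, Algorithm 1 of [1], with the product defined in Appendix A of [1], forms the $mN\times\tau_{\rm b}N$ matrix with entries
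$$\frac1{\tau_{\rm f}}\sum_{l=0}^{\tau_{\rm f}-1}\kappa(\mathbf y_{t+1+i+i'+l},\,\mathbf y_{t-j+j'+l}),\tag{2}$$
where $0\le i<m$, $0\le j<\tau_{\rm b}$ and $0\le i',j'<N$. The feature is the span of its $\rho$ leading left singular vectors. The *population feature* is obtained in the same way from the mean of the matrix.

The mean of (2) is $r_Q(|1+i+i'+j-j'|)$. Processes with the same sequence $r$ therefore have the same population matrices and features for every choice of parameters.

If $N=\tau_{\rm b}=\rho=1$, the population feature is the line through $(r_Q(1),\dots,r_Q(m))$. The geodesic distance is then the angle between lines.

### 2.3. Faithful Rules

Let $\mathfrak M$ be the class of stationary processes in $\mathbb R^n$ such that, for all $h\ge1$,
$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le3a^{(h-1)/4}\tag{3}$$
whenever $E$ depends on $(\mathbf y_t)_{t\le0}$ and $E'$ on $(\mathbf y_t)_{t\ge h}$. Every latent-driven state belongs to $\mathfrak M$ (Appendix B.5).

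A *rule* receives two independent records of length $T$ and answers "same" or "different". It may be randomized and may process the records in any way.

- A rule is **faithful** to $\kappa$ if it answers "different" with probability at most $1/3$ whenever the records come from $Q,Q'\in\mathfrak M$ with $r_Q=r_{Q'}$, these sequences being finite.
- A rule **separates** a family of states if it answers "different" with probability at least $2/3$ for every pair of distinct states in the family.

Faithfulness expresses the intent of clustering by K-ARMA features: processes whose population features agree for all parameters belong together. Equivalently, a faithful rule is a level-$1/3$ two-sample test of equality of the population matrices.

Let $T_n^*$ be the least $T$ for which some kernel admits a faithful rule that separates $\mathcal S_n$.

## 3. Limits of State Clustering in the Grassmannian

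Put $\beta_c:=-\log a_c$. These numbers generate a free abelian subgroup of $\mathbb R$, of rank $d\le k$. Identify this group with $\mathbb Z^d$, let $\hat\beta_c\in\mathbb Z^d$ correspond to $\beta_c$, and define
$$V:=\operatorname{vol}\operatorname{conv}\{0,\hat\beta_1/\beta_1,\dots,\hat\beta_k/\beta_k\},\qquad \zeta:=\frac{2d+1}{d+1},$$
$$c_*:=\frac1\zeta\Big(\frac{d+1}{d}\Big)^{d/(d+1)}V^{1/(d+1)},\qquad L_*(x):=(x/c_*)^{1/\zeta}.\tag{4}$$
The volume does not depend on the identification. The results below show that accuracy $e^{-L}$ accommodates about $\exp(c_*L^\zeta)$ states.

### 3.1. A Lower Bound for Every Kernel

**Proposition 1.** Fix arbitrary poles in $(0,1)$ and $\varepsilon\in(0,1)$. There exists $L_0$, depending only on these, with the following property. Let $L\ge L_0$, let $\mathcal S$ be a finite family of latent-driven states with
$$\log|\mathcal S|\ge(1+\varepsilon)c_*L^\zeta,$$
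and let $\kappa$ be any kernel. Then there exist distinct $s,s'\in\mathcal S$ and $Q,Q'\in\mathfrak M$ such that:

**(i)** $r_Q(h)=r_{Q'}(h)$ for every $h\ge0$, and these values are finite;

**(ii)** for every $T$, the total-variation distance between the length-$T$ records of $Q$ and $P_s$ is at most $\sqrt T\,e^{-(1-\varepsilon)L}$, and likewise for $Q'$ and $P_{s'}$.

*Proof.* See Appendix B.

No normalization of the kernel is needed, and the maps $f_s$ may be arbitrarily non-linear.

### 3.2. A Matching Kernel

The construction is stated for $K$ kernels. The setting of [1] is $K=1$.

**Proposition 2.** Consider model (1), and assume that the poles are rational or that $d=1$. Fix $\varepsilon\in(0,1)$ and let $n$ be sufficiently large. Suppose that $K\ge1$ and $L\ge\log n$ satisfy
$$Kc_*L^\zeta\ge(1+\varepsilon)\,n\log k.$$
Then there exist $m\le L$ and finite-rank kernels $\kappa_1,\dots,\kappa_K$, with values in $[1/2,1]$, such that the following holds for $N=\tau_{\rm b}=\rho=1$. Any two distinct states in $\mathcal S_n$ have, for at least one of the kernels, population features at geodesic distance at least $n^{-1}e^{-(1+\varepsilon)L}$.

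*Proof.* See Appendix C.

The kernels write the community labels, as base-$k$ digits, into the amplitudes of the exponentials that make up $r_s$.

### 3.3. The Optimal Record Length

**Proposition 3.** In model (1), if the poles are rational or $d=1$, then
$$\log T_n^*=(2+o(1))\,L_*(n\log k).\tag{5}$$
The lower bound in (5) holds for all poles in $(0,1)$. The upper bound is attained by thresholding the geodesic distance between rank-one features. In particular, if all poles equal $e^{-\beta}$, then
$$\log T_n^*=(1+o(1))\big(3\sqrt\beta\,n\log k\big)^{2/3}.$$

*Proof.* See Appendix D.

Consider any clustering procedure run on pairs of records below this threshold. With probability above $1/3$, it either merges some two distinct states or splits some two mixing processes with identical population features.

### 3.4. Banks of Kernels

A possible remedy is to keep the matrices of several kernels apart instead of averaging them. Define the best separation of a bank by
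$$\Delta_{n,K}:=\sup_{|\kappa_1|,\dots,|\kappa_K|\le1}\ \min_{s\ne s'\in\mathcal S_n}\ \max_{i\le K}\ \sup_{h\ge0}\big|r_s^{(i)}(h)-r_{s'}^{(i)}(h)\big|,$$
where $r^{(i)}$ is computed with $\kappa_i$.

**Proposition 4.** In model (1), assume that the poles are rational or that $d=1$. Let $K=o(n)$ and $L:=L_*(n\log k/K)$. Then
$$(1-o(1))L\le\log(1/\Delta_{n,K})\le(1+o(1))L+3\log n.$$
Hence $\Delta_{n,K}\ge n^{-O(1)}$ if and only if $K=\Omega(n/(\log n)^\zeta)$.

*Proof.* See Appendix D.

## 4. Examples

### 4.1. The Arithmetic of the Poles

Let $k=2$. The poles $(1/2,1/2)$ and $(1/2,1/4)$ both give $d=1$ and $V=1/\log2$, so
$$T_n^*=2^{(1+o(1))(3n)^{2/3}}.$$
The poles $(1/2,1/3)$ give $d=2$, and $\log T_n^*$ drops to order $n^{3/5}$.

### 4.2. Standard Kernels and Cross-Covariances

The linear, Gaussian, Laplacian and polynomial kernels of [1], and their mixtures, are invariant under simultaneous permutations of the nodes. The states in $\mathcal S_n$ are permutations of one another. With these kernels, the matrix (2) therefore has the same law in all states, so a tailored kernel is needed to obtain any separation from (2).

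The states themselves are easy to identify. For $c\le k<\nu$, the sample mean of $y_t(c)y_{t+1}(\nu)$ has expectation $\lambda a_c\mathbf 1\{s(\nu)=c\}$. It is a quadratic form in a Gaussian vector whose covariance has operator norm $O(1)$. By the Hanson–Wright inequality [12], it deviates by a fixed amount with probability $e^{-\Omega(T)}$. A union bound shows that $T=O(\log n)$ samples recover $s$.

### 4.3. Scope of the Lower Bound

Some restriction such as faithfulness is necessary, because one exact real number can store many statistics. Enumerate the indicators $\phi_i(\mathbf y)=\mathbf 1\{y(\nu)>y(c)\}$, for $c\le k<\nu$, and take
$$\kappa(\mathbf y,\mathbf y')=\sum_iT^{-i}\phi_i(\mathbf y)\phi_i(\mathbf y').$$
The base-$T$ digits of $\sum_{t=1}^{T-1}\kappa(\mathbf y_t,\mathbf y_{t+1})$ are the counts $\sum_t\phi_i(\mathbf y_t)\phi_i(\mathbf y_{t+1})$.

If $s(\nu)=c$, then $y_t(\nu)-y_t(c)$ is white, and each summand has mean $1/4$. Otherwise its lag-one correlation is a positive constant, and the mean exceeds $1/4$ by a constant. By Chebyshev's inequality, reading these digits recovers $s$ from $O(n)$ samples. The resulting rule is not faithful.

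Proposition 3 is also an asymptotic, worst-case statement: one kernel must serve all pairs of states. It does not bound the cost of separating a few states known in advance, and it does not concern the per-node features that [1] uses for community detection.

The confusable states need not be similar. Suppose that $\log T\le(2-\varepsilon)L_*(n\log k)$. For every $\varepsilon'>0$, greedy packing yields $|\mathcal S_n|^{1-\varepsilon'}$ states that differ pairwise on $\Omega(n)$ nodes, under every relabeling of the communities. For small $\varepsilon'$, Proposition 1 finds a confusable pair inside this subfamily.

## 5. Conclusions

For the latent-community model with rational or equal poles, the record length needed for faithful K-ARMA state clustering with the best kernel was determined to first order on the logarithmic scale. It is stretched-exponential in the number of nodes, although logarithmically many samples identify the state. Larger ranks and more elaborate faithful rules do not improve the leading term. Among banks of kernels bounded by one, inverse-polynomial separation requires a nearly linear number of kernels.

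## Appendix A. The Modes of the Latent Process

Write $\mathbf a^\alpha:=\prod_ca_c^{\alpha_c}$. List the distinct values of $\mathbf a^\alpha$, for $\alpha\in\mathbb Z_{\ge0}^k$, as $1=x_0>x_1>\cdots$. Then $x_1=a$ and $\sum_jx_j<\infty$. Put $\theta:=\sqrt a$ and
$$\gamma_j:=-\log x_j,\qquad S_j:=\sum_{i\le j}\gamma_i,\qquad J:=\min\{j:S_j\ge L\},\qquad\Phi(L):=\sum_{j=0}^{J-1}(L-S_j).$$

**Lemma A.1.** As $L\to\infty$,
$$J\asymp L^{d/(d+1)},\qquad\gamma_J\asymp L^{1/(d+1)},\qquad\Phi(L)\sim c_*L^\zeta.$$
If the poles are rational or $d=1$, then, uniformly in $j<J$,
$$\prod_{i=0}^{j-1}(1-x_j/x_i)\ge e^{-o(L)}.\tag{6}$$

*Proof.* The first step is the standard semigroup argument of [13]. Let $\Gamma\subset\mathbb Z^d$ be the semigroup, and $\mathcal C\subset\mathbb R^d$ the cone, generated by the $\hat\beta_c$. Taking integer parts of coefficients shows that $\mathcal C\cap\mathbb Z^d\subset\Gamma+E$ for a finite set $E\subset\mathbb Z^d$. Every element of $E$ is an integer combination of the $\hat\beta_c$. A large multiple $\hat\beta$ of $\sum_c\hat\beta_c$ therefore satisfies $\hat\beta+E\subset\Gamma$, and so
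$$\hat\beta+(\mathcal C\cap\mathbb Z^d)\subset\Gamma\subset\mathcal C\cap\mathbb Z^d.$$
Counting lattice points in dilates of the polytope that defines $V$ gives
$$\#\{j:\gamma_j\le x\}\sim Vx^d.\tag{7}$$

Hence $\gamma_j\sim(j/V)^{1/d}$ and $S_j\sim\frac d{d+1}V^{-1/d}j^{(d+1)/d}$. It follows that
$$J\sim\Big(\frac{d+1}dL\Big)^{d/(d+1)}V^{1/(d+1)},\qquad\sum_{j<J}S_j\sim\frac d{2d+1}JL.$$
This proves the first three claims.

In (6), the factors with $\gamma_j-\gamma_i\ge1$ contribute at least $e^{-O(J)}$. By (7), only $o(\gamma_J^d)$ factors remain. If $d=1$, each is bounded below by a constant. If the poles have a common denominator $A$, then $x_i$ and $x_j$ are distinct integer multiples of $A^{-\lfloor\gamma_j/\min_c\beta_c\rfloor}$, so each factor is at least $e^{-O(\gamma_J)}$. In both cases the remaining product is at least $\exp(-o(\gamma_J^{d+1}))=e^{-o(L)}$. ∎

Let $\mathcal R$ be the set of sequences $R(h)=\sum_{l\ge1}\omega_lx_l^h$, $h\ge0$, with $\sum_l|\omega_l|\le1$.

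**Lemma A.2.** The set $\mathcal R$ can be partitioned into at most $3^Je^{\Phi(L)}$ cells such that any $R,R'$ in the same cell satisfy
$$|R(h)-R'(h)|\le e^{-L+o(L)}\,\theta^h\qquad\text{for all }h\ge0.$$

*Proof.* Let $W_j(x):=\prod_{i=1}^j(x-x_i)$, with $W_0:=1$. Newton's interpolation identity, which follows by induction on $J$, reads
$$\frac1{1-xz}=\sum_{j=0}^{J-1}\frac{z^jW_j(x)}{\prod_{i=1}^{j+1}(1-x_iz)}+\frac{z^JW_J(x)}{(1-xz)\prod_{i=1}^J(1-x_iz)}.\tag{8}$$
The value $W_j(x_l)$ vanishes for $1\le l\le j$, and has modulus at most $x_1\cdots x_j=e^{-S_j}$ for $l>j$. Therefore
$$\hat R_j:=\sum_l\omega_lW_j(x_l)\in[-e^{-S_j},e^{-S_j}].$$
For each $j<J$, divide this range into at most $3e^{L-S_j}$ intervals of length at most $e^{-L}$. The intervals containing $\hat R_0,\dots,\hat R_{J-1}$ define the cell of $R$.

On the circle $|z|=1/\theta$, one has $|x_iz|\le\theta$ for $i\ge1$, and $\sum_i|x_iz|<\infty$. For $x=x_l$, all denominators in (8) are thus bounded away from zero by a constant. Sum (8) against the weights $\omega_l$ and use $S_J\ge L$. The generating functions of two sequences in one cell then differ on this circle by
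$$O\big((J+1)\theta^{-J}e^{-L}\big)=e^{-L+o(L)}.$$
Cauchy's coefficient estimate completes the proof. ∎

## Appendix B. Proof of Proposition 1

Two perturbations are combined. A rare contamination, in the spirit of [14], equalizes $r(0)$ and $\lim_h r(h)$ across many states. A weak coupling between pairs of time instants then removes the remaining difference at each lag.

### B.1. Hermite Expansion

For a law $\pi$ on $\mathbb R^n$, put
$$\delta(\pi):=\int\|\varphi\|^2d\pi,\qquad\mu(\pi):=\Big\|\int\varphi\,d\pi\Big\|^2,\qquad\operatorname{var}(\pi):=\delta(\pi)-\mu(\pi).$$
Since $\operatorname{var}(\pi)=\min_{\psi\in\mathcal H}\int\|\varphi-\psi\|^2d\pi$, the inequality $\pi\ge C\pi'$ between measures implies $\operatorname{var}(\pi)\ge C\operatorname{var}(\pi')$.

Expand the $\mathcal H$-valued function $\mathbf z\mapsto\mathbb E\,\varphi(f_s(\mathbf z,\mathbf u_0))$ in orthonormal Hermite polynomials, with coefficients $\psi_{s,\alpha}\in\mathcal H$. Define
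$$g_s(\mathbf w):=\sum_{\alpha\ne0}\|\psi_{s,\alpha}\|^2\,\mathbf w^\alpha,\qquad\mathbf w\in[0,1]^k.$$
By Parseval's identity and Jensen's inequality, $g_s(\mathbf 1)\le\operatorname{var}(\pi_s)$.

Suppose that two snapshots are generated, with independent noises, from jointly Gaussian standard latent vectors with cross-covariance $\operatorname{diag}(\mathbf w)$. Mehler's formula gives
$$\mathbb E\,\kappa(\mathbf y,\mathbf y')=\mu(\pi_s)+g_s(\mathbf w).\tag{9}$$
In particular, $r_s(h)=\mu(\pi_s)+g_s(\mathbf a_h)$ for $h\ge1$, where $\mathbf a_h:=(a_1^h,\dots,a_k^h)$.

The series $g_s$ has non-negative coefficients and no constant term. Hence, whenever $\mathbf w+\mathbf w'\in[0,1]^k$,
$$g_s(\mathbf w+\mathbf w')\ge g_s(\mathbf w)+g_s(\mathbf w').\tag{10}$$

### B.2. Equalizing $\delta$ and $\mu$

Put $q:=e^{-3L}$.

**Claim.** Let $\Psi$ be a polynomial of degree at most two on a finite-dimensional compact convex set $\mathcal P$, and let $(\pi_i)_{i\in I}$ be a finite family in $\mathcal P$. Then some value is taken by $\Psi$ on $(1-q)\pi_i+q\mathcal P$ for at least $q^2|I|/22$ indices $i$.

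To see this, let $\ell$ be the length of the interval $\Psi(\mathcal P)$. The case $\ell=0$ is trivial. For each $i$, choose $\pi\in\mathcal P$ with $|\Psi(\pi)-\Psi(\pi_i)|\ge\ell/2$, and write
$$\Psi((1-t)\pi_i+t\pi)-\Psi(\pi_i)=At+Bt^2.$$
Let $M$ be the maximum modulus of this expression on $[0,q]$. Evaluation at $q/2$ and $q$ gives $|A|\le5M/q$ and $|B|\le6M/q^2$. Thus $\ell/2\le11M/q^2$. Each set $\Psi((1-q)\pi_i+q\mathcal P)$ is therefore a subinterval of $\Psi(\mathcal P)$ of length at least $q^2\ell/22$. Averaging over $\Psi(\mathcal P)$ proves the claim.

Apply the claim to the affine function $\delta$ on $\mathcal P=\operatorname{conv}\{\pi_s:s\in\mathcal S\}$, obtaining a common value $\delta_0$. Apply it again, starting from the resulting laws, to the quadratic function $\mu$ on $\mathcal P\cap\{\delta=\delta_0\}$. This yields $\mathcal S'\subset\mathcal S$, with $|\mathcal S'|\ge q^4|\mathcal S|/484$, and laws $\pi'_s\in\mathcal P$ such that
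$$\pi_s'\ge(1-q)^2\pi_s,\qquad\delta(\pi'_s)=\delta_0,\qquad\mu(\pi'_s)=\mu_0\qquad(s\in\mathcal S').$$

Set $p:=1-(1-q)^3\in[q,3q]$, and define $\pi_s^\circ$ by
$$\pi'_s=(1-p)\pi_s+p\,\pi_s^\circ.$$
Since $(1-p)\pi_s\le(1-q)\pi_s'$, the measure $\pi_s^\circ$ is a probability law and $\pi_s^\circ\ge\pi'_s/3$.

If $\delta_0=\mu_0$, then $g_s=0$ for all $s\in\mathcal S'$. In this case, take any two states in $\mathcal S'$ and set all $\eta_h=0$ in B.4. Otherwise, rescale the kernel so that $\delta_0-\mu_0=1$, which does not affect the conclusion. With $G_s:=(1-p)^2g_s$, it follows that
$$0\le G_s\le1,\qquad\operatorname{var}(\pi_s^\circ)\ge1/3.\tag{11}$$

### B.3. Selecting the Pair

Put $\varsigma:=(1-a)/(2(1+a))$, and fix $h_0\ge1$ with $a^{h_0}\le\varsigma/2$. Define
$$v_s:=G_s(\tfrac\varsigma2\mathbf 1)+p^2\in[p^2,2],$$
and let $\bar v_s$ be the least integer power of two that is at least $v_s$. Because $G_s(\mathbf a_{h_0})\le v_s$, the sequence $(G_s(\mathbf a_{h_0+h})/\bar v_s)_{h\ge0}$ lies in $\mathcal R$.

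Classify the states of $\mathcal S'$ by three pieces of data:

1. the value $\bar v_s$;
2. the cell of the above sequence in Lemma A.2;
3. the integers $\lfloor e^Lp^{-2}G_s(\mathbf a_h)\rfloor$ for $1\le h<h_0$.

There are at most $\exp(\Phi(L)+O(L))$ classes, whereas $\log|\mathcal S'|\ge(1+\varepsilon)c_*L^\zeta-O(L)$. Since $\zeta>1$, Lemma A.1 shows that, for large $L$, two distinct states $s,s'$ share a class. With $\bar v$ their common scale,
$$|G_s(\mathbf a_h)-G_{s'}(\mathbf a_h)|\le e^{-L+o(L)}\,\bar v\,\theta^h\qquad(h\ge1).\tag{12}$$

### B.4. Matching All Lags

Normalize spectral densities so that unit white noise has density one. The density of $(z_t(c))_t$ is at least $(1-a_c)/(1+a_c)\ge2\varsigma$. Let $(\mathbf z'_t)_t$ be the Gaussian process obtained by subtracting $\varsigma$ from each density. It has the same covariances as $(\mathbf z_t)_t$ at non-zero lags. Adding independent Gaussian white noise of variance $\varsigma$ restores the law of $(\mathbf z_t)_t$.

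Given numbers $\eta_h\in[0,1]$, construct a stationary process as follows, with all new randomness independent of $\mathbf z'$.

1. Cut each bond $(t,t+1)$ independently with probability $1-\theta$. This divides $\mathbb Z$ into blocks. Declare each block $\{t,\dots,t+h\}$ with $h\ge1$ *active*, independently, with probability $\eta_h$.
2. Draw $\boldsymbol\xi_t\sim\mathcal N(\mathbf 0,\mathbf I_k)$ and $\mathbf o_t\sim\pi_s^\circ$. All these variables are independent, except at the two endpoints of an active block. There, the two $\boldsymbol\xi$'s are jointly Gaussian with cross-covariance $\mathbf I_k/2$, and the two $\mathbf o$'s are equal.
3. Using independent coins, output $\mathbf y_t=\mathbf o_t$ with probability $p$, and $\mathbf y_t=f_s(\mathbf z'_t+\sqrt\varsigma\,\boldsymbol\xi_t,\mathbf u_t)$ otherwise.

Each snapshot has law $\pi'_s$, so $r(0)=\delta_0<\infty$. The instants $0$ and $h$ are the endpoints of an active block with probability $(1-\theta)^2\theta^h\eta_h$. Conditioning on this event and using (9) gives, for $h\ge1$,
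$$r(h)=\mu_0+G_s(\mathbf a_h)+(1-\theta)^2\theta^h\,\eta_h\,A_{s,h},\tag{13}$$
where
$$A_{s,h}:=G_s(\mathbf a_h+\tfrac\varsigma2\mathbf 1)-G_s(\mathbf a_h)+p^2\operatorname{var}(\pi_s^\circ).$$
Note that $a+\varsigma/2<1$. By (10) and (11), $A_{s,h}\ge v_s/3\ge\bar v/6$. The same holds for $s'$.

In (13), $\eta_h$ affects only lag $h$. For each $h$, set $\eta_h=0$ for the state with the larger value of $G(\mathbf a_h)$. For the other state, choose $\eta_h$ so that the two values of $r(h)$ agree. By (12), this requires only
$$\sup_h\eta_h\le e^{-L+o(L)}<1.$$
Let $Q$ and $Q'$ be the resulting laws. This proves (i).

### B.5. Total Variation and Mixing

Omitting the substitutions in step 3 changes a length-$T$ record with probability at most $pT$. If, in addition, all $\eta_h$ vanish, the law is $P_s$.

Given the cuts, the law of $(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ is a product over blocks. A factor differs from the standard Gaussian law only if both endpoints of its block lie in the record. Its $\chi^2$-divergence from that law is then $\eta_h^2((4/3)^k-1)$. Relative entropy is additive and is bounded by $\chi^2$. Pinsker's inequality and data processing therefore bound the total-variation distance in (ii) by
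$$3Te^{-3L}+(4/3)^{k/2}\sqrt T\,e^{-L+o(L)}.$$
For large $L$, this proves (ii) when $T\le e^{2L}$. For larger $T$, (ii) is trivial.

It remains to verify (3). By [15], the maximal correlation between two jointly Gaussian families equals the supremum of the correlations between their linear functionals. For the past $t\le0$ and the future $t\ge h$ of $\mathbf z$, this is $a^h$. Passing to $\mathbf z'$ leaves the covariances between past and future unchanged, and reduces the variance of any linear functional by at most a factor of two. The maximal correlation for $\mathbf z'$ is thus at most $2a^h$.

Let $h':=\lfloor h/2\rfloor$. Let $C_-$ be the event that a bond between $0$ and $h'$ is cut, and $C_+$ the event that a bond between $h'$ and $h$ is cut. Each fails with probability at most $\theta^{h'}$.

Generate the randomness inside each block from an independent seed attached to its first site. For $E,E'$ as in (3), the events $E\cap C_-$ and $E'\cap C_+$ then depend on disjoint sets of bonds and seeds, so they are independent given $\mathbf z'$. Their conditional probabilities are $[0,1]$-valued functions of the past and the future of $\mathbf z'$, respectively, and have covariance at most $2a^h/4$ in modulus. Consequently,
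$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le\tfrac12a^h+2\theta^{h'}\le3a^{(h-1)/4}.$$
Hence $Q,Q'\in\mathfrak M$. The same argument with $p=0$ and $\eta_h=0$ shows that $P_s\in\mathfrak M$. ∎

## Appendix C. Proof of Proposition 2

### C.1. Reading a Label at a Prescribed Mode

Let $\mathrm{He}_j$ be the monic Hermite polynomials. For $\alpha\in\mathbb Z_{>0}^k$ and $c\le k<\nu$, define
$$F_\alpha(\mathbf y):=\prod_{c'=1}^k\mathrm{He}_{\alpha_{c'}}(y(c')),\qquad F_{\alpha,c,\nu}(\mathbf y):=y(\nu)\,F_{\alpha-\mathbf e_c}(\mathbf y),$$
where $\mathbf e_c$ is the $c$th unit vector. For $h\ge1$,
$$\mathbb E_s\big[F_\alpha(\mathbf y_0)F_{\alpha,c,\nu}(\mathbf y_{\pm h})\big]=\alpha!\,\lambda^{|\alpha|}\,(\mathbf a^\alpha)^h\,\mathbf 1\{s(\nu)=c\}.\tag{14}$$

Indeed, $X:=(y_0(1),\dots,y_0(k))$ is standard Gaussian. Each $y_{\pm h}(\nu')$ equals $\lambda a_{s(\nu')}^hX_{s(\nu')}$ plus a residual, and the vector of residuals is independent of $X$. Given the residuals, $F_{\alpha,c,\nu}(\mathbf y_{\pm h})$ is a polynomial of degree $|\alpha|$ in $X$. Its only top-degree term is $\lambda^{|\alpha|}(\mathbf a^{\alpha'})^hX^{\alpha'}$, where $\alpha'=\alpha-\mathbf e_c+\mathbf e_{s(\nu)}$. Finally, $F_\alpha(\mathbf y_0)$ is orthogonal to every monomial in $X$ of degree at most $|\alpha|$ except $X^\alpha$, with which its inner product is $\alpha!$. This proves (14).

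### C.2. Encoding the State

Put $b:=a_1\cdots a_k$. For $0\le j<J$, choose $\alpha^{(j)}\in\mathbb Z_{>0}^k$ with $\mathbf a^{\alpha^{(j)}}=bx_j$. By Lemma A.1,
$$D:=\max_j|\alpha^{(j)}|=O(L^{1/(d+1)}).$$

Call $(i,j,l)$ a *slot* if $1\le i\le K$, $0\le j<J$ and $1\le l\le(L-S_j)/\log k$. There are at least $K(\Phi(L)/\log k-J)$ slots, which is at least $n$ for large $n$. Assign the nodes $\nu>k$ to distinct slots.

Fix $i$, and let $\nu_{jl}$ be the node in slot $(i,j,l)$. Summing over occupied slots, define
$$\omega_j(s):=\sum_l\big(s(\nu_{jl})-1\big)k^{-l}.$$
These numbers determine the labels of all nodes assigned to index $i$. Moreover,
$$\omega_j(s)\ne\omega_j(s')\quad\Longrightarrow\quad|\omega_j(s)-\omega_j(s')|\ge e^{S_j-L}.\tag{15}$$

Let $\mathbf F(\mathbf y)$ list the functions $F_{\alpha^{(j)}}$ and $F_{\alpha^{(j)},c,\nu}$ for all $j<J$ and all $c\le k<\nu$. It has at most $Jkn$ coordinates. Let $\Theta$ be the symmetric matrix with entry $(c-1)k^{-l}$ between the coordinates $F_{\alpha^{(j)}}$ and $F_{\alpha^{(j)},c,\nu_{jl}}$, and zeros elsewhere. Its row sums are at most $k$, so
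$$\kappa^\circ(\mathbf y,\mathbf y'):=\mathbf F(\mathbf y)^\top(k\mathbf I+\Theta)\,\mathbf F(\mathbf y')$$
is positive semidefinite.

The term $k\,\mathbf F(\mathbf y)^\top\mathbf F(\mathbf y')$ is invariant under permutations of the nodes $\nu>k$, and these permutations act transitively on $\mathcal S_n$. Its lag-$h$ mean $r^\circ(h)$ is therefore the same in all states. By (14), for $h\ge1$,
$$\mathbb E_s\,\kappa^\circ(\mathbf y_0,\mathbf y_h)=r^\circ(h)+\sum_{j<J}\chi_j\,\omega_j(s)\,(bx_j)^h,\tag{16}$$
where $\chi_j:=2\,\alpha^{(j)}!\,\lambda^{|\alpha^{(j)}|}\ge\lambda^D=e^{-o(L)}$.

### C.3. Bounding the Kernel

For a standard Gaussian $Y$, one has $\mathrm{He}_j(x)=\mathbb E(x+\mathrm iY)^j$, and hence $|\mathrm{He}_j(x)|\le(|x|+\sqrt j)^j$. On the cube $\Omega:=[-L,L]^n$, it follows that
$$|\kappa^\circ|\le Z:=2k^2Jn(L+D)^{2D}=n\,e^{o(L)}.$$
By Hölder's inequality, every coordinate of $\mathbf F(\mathbf y_t)$ has fourth-moment norm at most $(3\sqrt D)^D$. The second-moment norm of $\kappa^\circ(\mathbf y_0,\mathbf y_h)$ is therefore at most $ne^{o(L)}$.

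Also, $\mathbb P(\mathbf y_t\notin\Omega)\le2ne^{-L^2/2}$ and $n\le e^L$. By the Cauchy–Schwarz inequality, restricting both arguments to $\Omega$ changes (16) by at most $e^{-L^2/5}$ for large $n$.

Put $B:=\prod_{j\ge0}(1-bx_j)^{-1}<\infty$ and $\epsilon_0:=1/(4B^2)$. Define
$$\kappa_i(\mathbf y,\mathbf y'):=1-\epsilon_0+\frac{\epsilon_0}Z\,\mathbf 1_\Omega(\mathbf y)\mathbf 1_\Omega(\mathbf y')\,\kappa^\circ(\mathbf y,\mathbf y').$$
This is a finite-rank kernel with values in $[1-2\epsilon_0,1]\subset[1/2,1]$.

### C.4. Separation in the Grassmannian

Take $m:=J+1$, which is at most $L$ for large $n$. Given $s\ne s'$, choose an index $i$ that holds a node on which they differ. Let $\mathbf r_s:=(r_s(1),\dots,r_s(m))$, computed with $\kappa_i$.

For $0\le j\le J$, define a linear functional $\Lambda_j$ on $\mathbb R^m$ by expanding the polynomial
$$x\prod_{l=0}^{j-1}(x-bx_l)$$
and replacing $x^h$ by the $h$th coordinate. Its coefficients have $\ell_1$-norm at most $B$, and it annihilates $((bx_l)^h)_h$ for $l<j$.

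Let $j$ be the largest index with $\omega_j(s)\ne\omega_j(s')$. In the difference of the expansions (16), only mode $j$ survives $\Lambda_j$. By (6), its multiplier has modulus
$$b^{j+1}e^{-S_j}\prod_{l<j}(1-x_j/x_l)\ge e^{-S_j-o(L)}.$$
The functional $\Lambda_J$ annihilates every mode in that difference. Together with (15) and the truncation estimate, this gives
$$|\Lambda_j(\mathbf r_s-\mathbf r_{s'})|\ge n^{-1}e^{-L-o(L)},\qquad|\Lambda_J(\mathbf r_s-\mathbf r_{s'})|=O(e^{-L^2/5}).$$

Moreover, $|\Lambda_j(\mathbf r_{s'})|\le B$. Since $\Lambda_J(\mathbf 1)\ge1/B$,
$$\Lambda_J(\mathbf r_{s'})\ge1/B-2\epsilon_0B=1/(2B).$$
Consequently,
$$\big|\Lambda_j(\mathbf r_s)\Lambda_J(\mathbf r_{s'})-\Lambda_j(\mathbf r_{s'})\Lambda_J(\mathbf r_s)\big|\ge n^{-1}e^{-L-o(L)}.$$
By the Binet–Cauchy identity, the left-hand side is at most
$$B^2\|\mathbf r_s\wedge\mathbf r_{s'}\|\le B^2m\sin\angle(\mathbf r_s,\mathbf r_{s'}).$$
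The angle is therefore at least $n^{-1}e^{-(1+\varepsilon)L}$ for large $n$. ∎

## Appendix D. Proofs of Propositions 3 and 4

**Proposition 3, lower bound.** Fix $\varepsilon\in(0,1)$, and suppose that a faithful rule separates $\mathcal S_n$ at length $T$. Apply Proposition 1 with $L=L_*(\log|\mathcal S_n|/(1+\varepsilon))$. The rule answers "different" with probability at least $2/3$ under $(P_s,P_{s'})$, and at most $1/3$ under $(Q,Q')$. Hence
$$\tfrac13\le2\sqrt T\,e^{-(1-\varepsilon)L}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves the lower bound.

**Proposition 3, upper bound.** Apply Proposition 2 with $K=1$ and $L=L_*((1+\varepsilon)n\log k)$, and put $\Delta:=n^{-1}e^{-(1+\varepsilon)L}$. Compute the feature of each record with $\tau_{\rm f}=T-m$. Answer "different" if the two features are more than $\Delta/2$ apart.

Consider any process in $\mathfrak M$. The summands of (2) take values in $[1/2,1]$ and involve instants at most $m$ apart. Integrating (3) over level sets bounds the covariance of two summands at offset $l>m$ by $3a^{(l-m-1)/4}$. Each entry therefore has variance $O(m/\tau_{\rm f})$.

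The population vector has norm at least $\sqrt m/2$, so the mean squared angle between the empirical and population features is $O(m/\tau_{\rm f})$. For a suitable $T=O(m\Delta^{-2})$, each angle is at most $\Delta/5$ with probability at least $5/6$. The rule is then faithful and separating. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (5).

If all poles equal $e^{-\beta}$, then $d=1$, $V=1/\beta$ and $c_*=\frac23\sqrt{2/\beta}$, which gives the last formula. ∎

**Proposition 4.** For a kernel bounded by one, $r_s(0)$ and $\mu(\pi_s)$ lie in $[0,1]$, and $(g_s(\mathbf a_h))_{h\ge0}\in\mathcal R$. Put $L':=(1-\varepsilon)L$, which tends to infinity because $K=o(n)$.

For each kernel of the bank, quantize the two numbers at accuracy $e^{-L'}$ and apply Lemma A.2 with parameter $L'$. This gives at most $\exp(K[\Phi(L')+O(L')])$ classes, which is less than $|\mathcal S_n|$ for large $n$. Two states share a class, so (9) yields $\Delta_{n,K}\le e^{-L'+o(L')}$.

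Conversely, apply Proposition 2 with parameter
$$\max\{L_*((1+\varepsilon)n\log k/K),\ \log n\}.$$
For vectors in $[1/2,1]^m$, one has $\|\mathbf r-\mathbf r'\|_\infty\ge\frac12\sin\angle(\mathbf r,\mathbf r')$. Therefore
$$\log(1/\Delta_{n,K})\le(1+\varepsilon)^2L+(2+\varepsilon)\log n+O(1).$$
Letting $\varepsilon\to0$ proves both inequalities. The final claim follows because $L=O(\log n)$ is equivalent to $K=\Omega(n/(\log n)^\zeta)$. ∎
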